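# Exact Normalized Cuts of Kernel Graphs in Polynomial Time, and the Excess Risk of the Discrete Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering relaxes NCut and RatioCut because they are NP-hard, and no convergence rate is known for the excess risk of the discrete solution it returns. We show that for NCut with a positive definite weight function, the relaxation can in principle be avoided. For a Gaussian kernel of fixed bandwidth on a bounded subset of $\mathbb R^d$, with $d$ and the number $K$ of clusters fixed, a minimum normalized cut of every data set can be computed exactly in polynomial time. The same holds in any dimension for every positive definite weight bounded above and below, provided that the $K$-th Laplacian eigenvalue is bounded away from $1$. No eigengap or margin condition is assumed. The resulting discrete solution has excess risk $O(1/\sqrt n)$, which is minimax optimal. In contrast, for RatioCut, and for NCut with indefinite weights, there are smooth weights for which no polynomial-time learner has a polynomial rate unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

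## 1 Introduction

The graph-cut view of clustering asks for a partition that minimizes NCut or RatioCut. These problems are NP-hard on general graphs [Shi and Malik, 2000]. Spectral clustering therefore computes a continuous solution from Laplacian eigenvectors and rounds it, by $k$-means or by an orthonormal transform [Yu and Shi, 2003].

Existing theory leaves a gap between the solutions that can be analyzed and those that can be computed. Terada and Yamamoto [2019] bound the excess risk of the exact minimizer of kernel NCut, but no efficient way to find this minimizer was known. Li, Ouyang and Liu [2022] study the rounded solution instead. Their bound contains the distance between the discrete and continuous solutions, which need not vanish, and they leave a true convergence rate for the discrete solution as an open problem. General approximation schemes do not close the gap. Their running time is exponential in the inverse accuracy, so in polynomial time they give only logarithmic rates.

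We ask whether any polynomial-time method produces a discrete solution with a polynomial rate. For NCut with positive definite weights we find that the empirical problem can even be solved exactly. The reason is that an optimal partition has little mass near its own boundaries. If its centroids in feature space are known to accuracy $r$, the points with uncertain labels have mass $O(r)$. An eigendecomposition on these points alone gives a constant number of candidate corrections, one of which improves the accuracy to $3r/4$. After $O(\log n)$ rounds no uncertain point remains, so the search tree has polynomial size.

Our contributions are the following.

- We give an exact polynomial-time algorithm for NCut with positive definite weights. It yields a discrete solution, defined on unseen points, with the optimal excess risk $O(1/\sqrt n)$.
- We prove that both positive definiteness and the normalization by volume are needed. Without either one, a polynomial rate is computationally hard, even under an arbitrarily large eigengap ratio.
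- The algorithm solves a broad class of $k$-means instances exactly in unbounded dimension. We show that its exponent must grow with the nondegeneracy parameter, assuming the Exponential Time Hypothesis (ETH).

Related work is discussed in Appendix A.

## 2 Preliminaries

Let $\rho$ be a probability measure on $\mathcal X\subseteq\mathbb R^d$. Let $x_1,\dots,x_n$ be independent samples with empirical measure $\rho_n$, and let $2\le K\le n$. The weight function $W$ is symmetric and continuous, with
$$0<c\le W(x,y)\le C,\qquad \tau:=C/c. \tag{1}$$
We call $W$ *positive definite* if all its Gram matrices are positive semidefinite. Then $W(x,y)=\langle\varphi(x),\varphi(y)\rangle$ for a feature map $\varphi$ into a Hilbert space.

Write $m(x)=\int W(x,y)\,d\rho(y)$ and $\operatorname{cut}(A)=\iint_{A\times A^c}W\,d\rho\,d\rho$. The population-level errors of a measurable partition $\mathcal A=(A_1,\dots,A_K)$ are
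$$F_N(\mathcal A)=\sum_k\frac{\operatorname{cut}(A_k)}{\int_{A_k}m\,d\rho},\qquad F_R(\mathcal A)=\sum_k\frac{\operatorname{cut}(A_k)}{\rho(A_k)}.$$
A null cell is charged $1$ in $F_N$ and $C$ in $F_R$. The excess risks are $F_N-\inf F_N$ and $F_R-\inf F_R$. Replacing $\rho$ by $\rho_n$ gives the degree $m_n$ and the usual NCut $\hat F_N$ of the graph with weights $W(x_i,x_j)$, diagonal included.

Let $\lambda_1\le\lambda_2\le\cdots$ be the min-max eigenvalues of the normalized Laplacian $f\mapsto f-\frac1m\int W(\cdot,y)f(y)\,d\rho(y)$. Let $\hat\lambda_j$ be their empirical versions, and put
$$\theta=1-\lambda_K,\qquad \hat\theta=1-\hat\lambda_K.$$

Running times count arithmetic operations, comparisons and symmetric eigendecompositions; Remark 5 discusses precision. A *polynomial-time learner* is a randomized algorithm that outputs a rule for labeling points. Training and evaluation take time polynomial in $n$ and in the bit length of the points. The learner has a *polynomial rate* on a family $\mathcal P$ if there are $C',\alpha>0$ such that, for all $\rho\in\mathcal P$ and all $n$, its excess risk is at most $C'n^{-\alpha}$ with probability at least $2/3$.

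## 3 Excess Risk Bounds

### 3.1 NCut

The following assumption is used only in part (b) of Theorem 1. The Gaussian kernel satisfies it on every bounded set.

**Assumption 1.** The set $\mathcal X$ is bounded, and $W$ is the restriction of a positive definite $C^2$ kernel on $\mathbb R^d$. For some $c'>0$ and all $x,y\in\mathcal X$, we have $W(x,x)=1$ and $1-W(x,y)\ge c'\|x-y\|^2$.

**Theorem 1.** *Let $W$ be positive definite, and let $x_1,\dots,x_n\in\mathcal X$ be arbitrary. In each of the following cases, a deterministic algorithm finds a partition into $K$ nonempty groups that minimizes $\hat F_N$ exactly, in time $n^{E}$.*

*(a) If $\hat\theta>0$, then $E\le(K\tau/\hat\theta)^{O(1)}$, with an absolute implied constant.*

*(b) Under Assumption 1, $E$ depends only on $K$, $W$ and $\mathcal X$.*

**Remark 1.** Part (a) involves neither $d$ nor $\hat\lambda_{K+1}$. It applies, for example, when $\hat\lambda_K=\hat\lambda_{K+1}=0.99$. Part (b) makes no assumption on the data. Enumerating Voronoi partitions cannot prove it, since the Gaussian features of distinct points are linearly independent and so every bipartition is linearly separable. The proof is in Appendix B.

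Let $(\hat A_1,\dots,\hat A_K)$ minimize $\hat F_N$, and put $v_k=\sum_{i\in\hat A_k}m_n(x_i)$. The discrete solution $\ddot{\mathcal A}$ assigns $x\in\mathcal X$ to the first $k$ that maximizes
$$\frac{2}{v_k}\sum_{i\in\hat A_k}W(x,x_i)-\frac{m_n(x)}{v_k^2}\sum_{i,j\in\hat A_k}W(x_i,x_j). \tag{2}$$

**Theorem 2.** *Let $W$ be positive definite. For every $\rho$ and $\delta\in(0,1)$, with probability at least $1-\delta$, both $F_N(\ddot{\mathcal A})-\inf F_N$ and $|\hat\theta-\theta|$ are at most*
$$C_0\,\tau^2\,\frac{K+\sqrt{\log(1/\delta)}}{\sqrt n},$$
*where $C_0$ is an absolute constant. Hence excess risk $O(1/\sqrt n)$ is attained in polynomial time, uniformly over all $\rho$ with $\theta\ge\theta_0$, for any fixed $\theta_0>0$. Under Assumption 1 this holds uniformly over all $\rho$.*

**Remark 2.** The risk bound is of the kind proved by Terada and Yamamoto [2019]; the new point is that it is attained in polynomial time. We have $\theta>0$ whenever the features of the support of $\rho$ span at least $K$ dimensions. For a strictly positive definite kernel, this covers every distribution with at least $K$ support points.

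**Remark 3.** The order $1/\sqrt n$ is minimax optimal, already for the Gaussian kernel in the plane with $K=2$. Take three points with pairwise weights $1/2$ and masses $(\frac13+t,\frac13-t,\frac13)$. Splitting off the point of mass $p$ costs
$$\frac{1-p}{1+p}\cdot\frac{V}{V-p(1+p)},\qquad V=\tfrac43+2t^2.$$
At $p=\frac13$ and $t=0$ this equals $\frac34$, and its logarithmic derivative in $p$ is $-\frac38$. So for small $t$ the optimum isolates the heaviest point, and every other partition loses $\Omega(|t|)$. The cases $t=\pm c''/\sqrt n$ cannot be distinguished with probability $2/3$ when $c''$ is small.

The setting of Li et al. [2022] allows indefinite weights. In that generality, smoothness and an eigengap are not enough.

**Theorem 3.** *Let $K=2$, let $s\ge2$ be an integer, and let $\Gamma>1$. There are a polynomial-time computable $W\in C^s([0,3]^2)$ satisfying (1) and a family $\mathcal P$ of distributions with the following properties. Every $\rho\in\mathcal P$ has $\lambda_2\le1/2$ and $\lambda_3\ge\Gamma\lambda_2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner has a polynomial rate for $F_N$ on $\mathcal P$.*

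### 3.2 RatioCut

For RatioCut, even positive definiteness does not help.

**Theorem 4.** *Theorem 3 holds with $F_R$ in place of $F_N$ and with a positive definite $W$. The eigengap ratio of the unnormalized Laplacian is also at least $\Gamma$.*

**Remark 4.** For the weight and the distributions of Theorem 4, Theorem 2 learns NCut at rate $1/\sqrt n$ in polynomial time. This is a computational reason to prefer NCut, in addition to the statistical one of von Luxburg et al. [2008]. Theorems 3 and 4 cover all efficient discretizations, including those that inspect the whole graph.

## 4 Algorithms

NCut with positive definite weights is a weighted $k$-means problem [Dhillon et al., 2007], so we describe the algorithm in that form. Let $z_1,\dots,z_n$ lie in a Hilbert space, with weights $\pi_i\ge\pi_{\min}>0$ summing to $1$. A partition into $K$ nonempty cells $A_k$, with masses $p_k$ and centroids $\mu_k$, has cost $\sum_k\sum_{i\in A_k}\pi_i\|z_i-\mu_k\|^2$. For $k\ne l$ put
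$$q_{kl}=\frac{p_kp_l}{p_k+p_l}\le\frac14,\qquad d_{kl}=\|\mu_k-\mu_l\|,\qquad \gamma=\min_{k\ne l}q_{kl}d_{kl}^2 .$$
Thus $\gamma$ is the least cost of merging two cells. The boundary layers are
$$B_{kl}(t)=\{i\in A_k:\ \|z_i-\mu_l\|\le\|z_i-\mu_k\|+t\}.$$
By the triangle inequality, if $t\le d_{kl}/16$ and $i\in B_{kl}(t)$, then
$$\|z_i-\mu_k\|\ge(d_{kl}-t)/2\ge\max\{7t,\ d_{kl}/4\}. \tag{3}$$

**Definition 1.** For $\kappa\ge16$, an optimal partition is *$\kappa$-regular* if $\gamma>0$ and, for all $k\ne l$,

- **(R1)** $\pi\{i\in A_k:\|z_i-\mu_k\|>t\}\le\kappa\gamma/t^2$ for all $t>0$;
- **(R2)** $\sum_{i\in B_{kl}(t)}\pi_i\|z_i-\mu_k\|\le\kappa\, q_{kl}\,t$ for all $0<t\le d_{kl}/\kappa$.

Regularity is preserved when $\kappa$ increases. Appendix B derives it from optimality in both cases of Theorem 1.

### 4.1 Iterated Spectral Discretization

The algorithm uses one spectral subroutine. Given vectors $w_i$ and $\epsilon>0$, put $M=\sum_i\|w_i\|$ and $H=\lceil4/\epsilon^2\rceil$. Compute the top $H$ eigenvectors of $\sum_{w_i\neq0} w_i\otimes w_i/\|w_i\|$, or all of them if there are fewer. Let $\mathrm{Net}_\epsilon(w_i)$ consist of their linear combinations whose coefficients are multiples of $\epsilon M/\sqrt H$ in $[-2M,2M]$. If $M=0$, the net is $\{0\}$.

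**Algorithm 1 (ISD).** The input is $(z_i,\pi_i)$, $K$ and $\kappa$. Put $\epsilon=1/(32K\kappa)$. Let $T$ and $J$ be the least positive integers with
$$(3/4)^T<\pi_{\min},\qquad J\ge288\kappa^3\big(4+\sqrt{1+\log J}\big)^2 .$$

*Phase 1.* Branch over all powers of two $a_1,\dots,a_K\in[\pi_{\min},1]$. Branch also over all centers $b_1,\dots,b_K$ that are plain averages of $J$ data points, repetitions allowed. Set
$$r=\frac1{6\kappa}\min_{k\ne l}\sqrt{\frac{a_ka_l}{a_k+a_l}}\ \|b_k-b_l\|.$$

*Phase 2.* Repeat the following $T$ times.

1. Put $e_k=r/\sqrt{a_k}$. Call label $k$ *possible* for $i$ if $\|z_i-b_k\|-e_k\le\min_l(\|z_i-b_l\|+e_l)$. Let $I_k$ contain the points whose only possible label is $k$. Let $U_k$ contain those for which $k$ and another label are possible.
2. For each $k$, branch over $y_k\in\mathrm{Net}_\epsilon\big(\pi_i(z_i-b_k):i\in U_k\big)$.
3. Replace $b_k$ by $b_k+a_k^{-1}\big(y_k+\sum_{i\in I_k}\pi_i(z_i-b_k)\big)$, and replace $r$ by $3r/4$.

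*Phase 3.* Perform step 1 once more. List $(I_1,\dots,I_K)$ if it is a partition into nonempty cells. After all branches are finished, return the cheapest listed partition.

**Theorem 5.** *ISD runs in time $(1/\pi_{\min})^{O((K\kappa)^3\log(K\kappa))}$ and lists every $\kappa$-regular optimal partition.*

**Corollary 1.** *Consider $n$ equally weighted points of diameter $D>0$ in any dimension, and let $R_j$ be their optimal mean squared error with $j$ centers. If $R_{K-1}-R_K\ge\alpha D^2$ for some $\alpha>0$, then all optimal $K$-means partitions can be found in time $n^{O((K/\alpha)^3\log(K/\alpha))}$.*

### 4.2 Time Complexity

The dependence on $\hat\theta$ in Theorem 1(a) cannot be moved out of the exponent.

**Theorem 6.** *Assume ETH, and let $K=2$. Consider rational positive semidefinite weight matrices with entries in $[1/2,3/2]$ and $\hat\theta\ge\theta_0$. No algorithm minimizes NCut on all such matrices in time $f(\theta_0)\,\ell^{\,o(1/\theta_0)}$, where $\ell$ is the input length and $f$ is computable.*

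**Remark 5.** The search does not rely on infinite precision. In case (a), every radius on the successful branch is at least inverse polynomial in $nK\tau/\hat\theta$, and the estimates in Appendix E have slack of order $r/K$. Polynomially many bits therefore suffice. Only the final comparison of listed partitions has to be exact, and for rational weights it is a rational computation.

## 5 Conclusions

For NCut with positive definite weights, the optimal discrete solution can be computed exactly in polynomial time under either condition of Theorem 1, and its excess risk has the optimal order $1/\sqrt n$. For RatioCut and for indefinite weights, no efficient method has a polynomial rate in general, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

These are complexity results. The number of clusters and the bandwidth are fixed, and the exponent of ISD is far too large for practical use. Finding the best exponent, and pruning the search on typical data, remain open.

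## A Related Work

Ling and Strohmer [2018] and Boedihardjo et al. [2020] certify optimal graph cuts when the connections between clusters are weak compared with the connectivity inside them. Theorem 1 needs no such structure. Inaba et al. [1994] solve $k$-means exactly with an exponent proportional to the ambient dimension, which is $n$ for Gaussian features.

In unbounded dimension, approximation schemes are known for dense cut problems [Frieze and Kannan, 1999] and for $k$-means [Kumar et al., 2004]; see Cohen-Addad et al. [2026] for conditional lower bounds. Ostrovsky et al. [2006] and Awasthi et al. [2010] give approximation schemes when $R_{K-1}-R_K$ is large relative to $R_K$. Corollary 1 measures this drop against the squared diameter, which is a stronger requirement, and obtains the exact optimum.

Several ingredients have precedents. Inequality (4) below is Hartigan's transfer rule applied to a set [Telgarsky and Vattani, 2010]. Linear margin bounds for optimal codebooks are studied by Levrard [2018]. Initialization by small averages follows Inaba et al. [1994], and the net is a form of subspace enumeration [Arora et al., 2010]. Karpinski and Schudy [2009] fix clear-cut labels and approximate on the remaining points to obtain approximation schemes. To our knowledge, the new step is to combine the margin bound with a net of constant size at every scale, which makes the search exact and polynomial. Appendix C follows Biau et al. [2008] and Terada and Yamamoto [2019].

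## B Proof of Theorem 1 and Corollary 1

Fix an optimal partition in the notation of Section 4, and write $\Delta_{kl}(i)=\|z_i-\mu_l\|^2-\|z_i-\mu_k\|^2$. Let $\mathcal A'$ be the partition into $K-1$ cells obtained by merging a pair that attains $\gamma$.

**Lemma 1.** *Let $S$ have mass $s$. If $S\subseteq A_k$ and $l\ne k$, then*
$$\Big\|\sum_{i\in S}\pi_i(z_i-\mu_k)\Big\|^2\le q_{kl}\sum_{i\in S}\pi_i\Delta_{kl}(i), \tag{4}$$
$$\Big\|\sum_{i\in S}\pi_i(z_i-\mu_k)\Big\|^2\le4\gamma s. \tag{5}$$
*If $S$ lies in a cell of $\mathcal A'$ with mass $p'$ and centroid $\mu'$, then*
$$\Big\|\sum_{i\in S}\pi_i(z_i-\mu')\Big\|^2\le\gamma\,\frac{s(p'-s)}{p'}. \tag{6}$$

*Proof.* Inequalities (4) and (6) are immediate if $S$ is empty or is the whole cell. Otherwise let $y$ be the centroid of $S$. Moving $S$ from $A_k$ to $A_l$ changes the cost by
$$\frac{sp_l}{p_l+s}\|y-\mu_l\|^2-\frac{sp_k}{p_k-s}\|y-\mu_k\|^2\ \ge0 .$$
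Therefore
$$\|y-\mu_l\|^2\ge\frac{1+s/p_l}{1-s/p_k}\|y-\mu_k\|^2\ge\Big(1+\frac s{q_{kl}}\Big)\|y-\mu_k\|^2.$$
Since $\Delta_{kl}$ is affine in $z_i$, this gives (4).

The cost of $\mathcal A'$ exceeds the optimum by $\gamma$. Splitting $S$ off its cell saves $\frac{sp'}{p'-s}\|y-\mu'\|^2$, which must therefore be at most $\gamma$. This is (6).

Finally, let $\mu'$ be the centroid of the cell containing $A_k$. Applying (6) to $A_k$ gives $p_k\|\mu_k-\mu'\|^2\le\gamma$. The norm in (5) is thus at most $\sqrt{\gamma s}+s\sqrt{\gamma/p_k}\le2\sqrt{\gamma s}$. ∎

For singletons, (4) shows that every point is at least as close to its own centroid as to any other. If $\gamma=0$, then (5) puts every point at its centroid, and two centroids coincide. Hence $\gamma>0$ whenever there are at least $K$ distinct points.

**Lemma 2.** *Suppose that $\gamma>0$.*

*(a) If the points have diameter $D$, the partition is $(8D^2/\gamma)$-regular.*

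*(b) If the unit secants $(z_i-z_j)/\|z_i-z_j\|$ can be covered by $N$ balls of radius $1/8$, the partition is $512N$-regular.*

*Proof.* (a) Let $\kappa=8D^2/\gamma$. Since $4\gamma\le d_{kl}^2\le D^2$, we have $\kappa\ge32$. Condition (R1) holds because all distances to centroids are at most $D$.

For (R2), let $t\le d_{kl}/\kappa$, and let $S=B_{kl}(t)$ have mass $s$. On $S$ we have $\Delta_{kl}\le2Dt\le d_{kl}^2/2$. With $u=(\mu_l-\mu_k)/d_{kl}$, it follows that
$$\langle z_i-\mu_k,u\rangle=\frac{d_{kl}^2-\Delta_{kl}(i)}{2d_{kl}}\ge\frac{d_{kl}}4 .$$
Now (4) gives $s^2d_{kl}^2/16\le2Dt\,q_{kl}s$. The sum in (R2) is at most $Ds\le32D^2q_{kl}t/d_{kl}^2\le\kappa q_{kl}t$.

(b) Fix $k$, and let $z_0$ be a data point nearest to $\mu_k$. For $z_i\ne\mu_k$, decomposing $z_i-\mu_k=(z_i-z_0)+(z_0-\mu_k)$ gives
$$\frac{z_i-\mu_k}{\|z_i-\mu_k\|}=\alpha_i u_i+\beta_i u.$$
Here $\alpha_i\in[0,2]$, $\beta_i\in[0,1]$, $u_i$ is a unit secant, and $u$ is a fixed unit vector. Classify the points by the ball containing $u_i$ and by the intervals of length $1/4$ containing $\alpha_i$ and $\beta_i$. There are at most $32N$ classes.

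Two directions in one class are at distance at most $\frac24+\frac14+\frac14=1$, so their inner product is at least $1/2$. Every subset $S$ of a class therefore satisfies
$$\Big\|\sum_{i\in S}\pi_i(z_i-\mu_k)\Big\|\ge\frac{M(S)}2,\qquad M(S):=\sum_{i\in S}\pi_i\|z_i-\mu_k\|.$$
If $S\subseteq A_k$ has mass $s$ and all its points are farther than $t$ from $\mu_k$, then (5) gives $s\le16\gamma/t^2$. If $S\subseteq B_{kl}(t)$ with $t\le d_{kl}/16$, then (3) gives $\Delta_{kl}(i)\le4t\|z_i-\mu_k\|$, and (4) gives $M(S)\le16q_{kl}t$. Summing over the classes proves (R1) and (R2). ∎

Corollary 1 follows from Lemma 2(a) and Theorem 5, because $\gamma\ge R_{K-1}-R_K$.

*Proof of Theorem 1.* Scaling $W$ does not change NCut, so assume $C=1$. Put
$$\bar m=\frac1n\sum_im_n(x_i),\qquad\pi_i=\frac{m_n(x_i)}{n\bar m},\qquad z_i=\frac{\sqrt{\bar m}\,\varphi(x_i)}{m_n(x_i)} .$$
Then $\pi_i\ge1/(\tau n)$ and $\|z_i\|\le\tau$. Coordinates for the $z_i$ are obtained by factoring their Gram matrix. For each cell,
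$$p_k\|\mu_k\|^2=\frac{\sum_{i,j\in A_k}W(x_i,x_j)}{\sum_{i\in A_k}\sum_jW(x_i,x_j)}.$$
The $k$-means cost therefore equals $\sum_i\pi_i\|z_i\|^2-K+\hat F_N$. By Theorem 5, it remains to bound $\kappa$.

**(a).** The operator $\hat\Sigma=\sum_i\pi_iz_i\otimes z_i$ has the same nonzero eigenvalues as the matrix with entries $W(x_i,x_j)/\big(n\sqrt{m_n(x_i)m_n(x_j)}\big)$. Its $K$-th largest eigenvalue is thus $\hat\theta$. In the span of its top $K$ eigenvectors, choose a unit vector $u$ orthogonal to the $K-1$ centroids of $\mathcal A'$.

The numbers $f_i=\langle u,z_i\rangle$ have weighted mean zero on each cell $A'$ of $\mathcal A'$. Applying (6) to $\{i\in A':f_i>0\}$ gives $\sum_{i\in A'}\pi_i|f_i|\le\sqrt{\gamma p'}$. Hence
$$\hat\theta\le\sum_i\pi_if_i^2\le\tau\sum_i\pi_i|f_i|\le\tau\sqrt{K\gamma}.$$
By Lemma 2(a), we may run ISD with $\kappa=32K\tau^4/\hat\theta^2$.

**(b).** If fewer than $K$ of the $z_i$ are distinct, a partition of cost zero is immediate. Otherwise, by Lemma 2(b), it suffices to place all unit secants in a compact set that does not depend on the data.

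Use the normalization $W(x,x)=1$. Each secant lies in the span of two features $\varphi(x),\varphi(y)$ with $x\ne y$. This span has the orthonormal basis
$$u_\pm=\frac{\varphi(x)\pm\varphi(y)}{\|\varphi(x)\pm\varphi(y)\|}.$$
Let $\mathcal B$ be a closed ball containing $\mathcal X$. The feature map of a $C^2$ kernel is continuously differentiable [Steinwart and Christmann, 2008, Lemma 4.34]. The sums $\varphi(x)+\varphi(y)$ lie in a compact set and have norm at least $\sqrt2$. With $e=(x-y)/\|x-y\|$, the vectors
$$\frac{\varphi(x)-\varphi(y)}{\|x-y\|}=\int_0^1D\varphi\big(y+t(x-y)\big)e\,dt$$
lie in a continuous image of $\mathcal B^2\times S^{d-1}$ and have norm at least $\sqrt{2c'}$. So $u_+$ and $u_-$ lie in fixed compact sets, and so do their unit linear combinations. ∎

## C Proof of Theorem 2

Assume $C=1$. For $b=(b_1,\dots,b_K)$ with all $\|b_k\|\le\tau$, define
$$g_k^b(x)=2\langle\varphi(x),b_k\rangle-m(x)\|b_k\|^2,$$
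and define $\hat g_k^b$ in the same way with $m_n$. Completing the square gives
$$K-F_N(\mathcal A)=\max_b\sum_k\int_{A_k}g_k^b\,d\rho .$$
On a non-null cell, the maximum is attained at $b_k=\int_{A_k}\varphi\,d\rho\big/\int_{A_k}m\,d\rho$, which has norm at most $\tau$. It follows that $K-\inf F_N=\sup_b\int\max_kg_k^b\,d\rho$.

The same identities hold empirically. Empty cells do not improve the empirical optimum, because splitting a cell never increases the $k$-means cost. Thus $\hat b_k=v_k^{-1}\sum_{i\in\hat A_k}\varphi(x_i)$ maximizes $\int\max_k\hat g_k^b\,d\rho_n$, and (2) equals $\hat g_k^{\hat b}(x)$.

Put $\omega=\|m_n-m\|_\infty$ and $\xi=\sup_b|\int\max_kg_k^b\,d(\rho_n-\rho)|$. Since $|g_k^b-\hat g_k^b|\le\tau^2\omega$,
$$\begin{aligned}K-F_N(\ddot{\mathcal A})&\ge\int\max_kg_k^{\hat b}\,d\rho-2\tau^2\omega\\&\ge\int\max_k\hat g_k^{\hat b}\,d\rho_n-\xi-3\tau^2\omega\\&\ge K-\inf F_N-2\xi-4\tau^2\omega .\end{aligned}$$

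The functions $g_k^b$ are bounded by $3\tau^2$. By Cauchy–Schwarz, their Rademacher average is at most $3\tau^2/\sqrt n$. The identity $\max(a,a')=(a+a'+|a-a'|)/2$ and the contraction inequality bound the Rademacher average of their $K$-fold maxima by $3K\tau^2/\sqrt n$. Symmetrization and McDiarmid's inequality now give the required bound on $\xi$.

For independent identically distributed Hilbert-valued variables of norm at most $1$, the sample mean is within $(1+\sqrt{2\log(1/\delta)})/\sqrt n$ of its expectation with probability $1-\delta$. This follows from the variance bound and McDiarmid's inequality. It controls $\omega\le\|\int\varphi\,d(\rho_n-\rho)\|$.

Finally, $\theta$ is the $K$-th largest eigenvalue of $\Sigma=\int\varphi\otimes\varphi/m\,d\rho$, while $\hat\Sigma=\int\varphi\otimes\varphi/m_n\,d\rho_n$. By Weyl's inequality,
$$|\hat\theta-\theta|\le\tau^2\omega+\Big\|\int\frac{\varphi\otimes\varphi}{m}\,d(\rho_n-\rho)\Big\|_{HS}.$$
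The last integrand has norm at most $\tau$, so the same concentration bound applies. A union bound proves both estimates. The claims about running time follow from Theorem 1; in case (a), the learner returns an arbitrary partition if $\hat\theta<\theta_0/2$. ∎

## D Proof of Theorems 3 and 4

We reduce from minimum bisection of cubic graphs, which is NP-hard [Bui et al., 1987]. Fix a rational $0<h\le1/(8\Gamma)$. Set $u=1$ for NCut and $u=h$ for RatioCut.

**(1). The weight.** For each $\ell\ge2$, order the three-element subsets $t$ of $\{1,\dots,2^\ell\}$ lexicographically. Give the $j$-th subset the point $x_{\ell,t}=2^{-\ell-1}(1+j8^{-\ell})$ and the bump
$$\beta_{\ell,t}(x)=\big(1-4^{4\ell+2}(x-x_{\ell,t})^2\big)_+^{s+1}.$$
The supports of the bumps have disjoint interiors. With $\delta_\ell=h^22^{-(4s+1)\ell}$, put
$$G(x,y)=\sum_\ell\delta_\ell\sum_{t,t'}|t\cap t'|\,\beta_{\ell,t}(x)\beta_{\ell,t'}(y).$$
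The $\ell$-th term has $C^s$ norm $O(2^{-\ell})$, so $G\in C^s$. Also $0\le G\le1$. Since $|t\cap t'|$ is an inner product of indicator vectors, $G$ is positive definite.

Choose a nonnegative $C^s$ partition of unity $\chi=(\chi_1,\chi_2,\chi_3)$ on $[0,3]$, piecewise polynomial with rational data. Require $\chi_1(2)=\chi_2(3)=1$ and $\chi_3=1$ on $[0,1]$. Define
$$W(x,y)=\chi(x)^{\top}\begin{pmatrix}2-4h^2&4h^2&u\\4h^2&2-4h^2&u\\u&u&h^2\end{pmatrix}\chi(y)+G(x,y).$$
Then $h^2\le W\le3$, and $W$ can be evaluated exactly at rational points in polynomial time. For $u=h$ the matrix equals
$$(1,1,h)^\top(1,1,h)+(1-4h^2)(1,-1,0)^\top(1,-1,0),$$
so $W$ is positive definite in that case.

**(2). The distributions.** Take a cubic graph on $N$ vertices, so $N$ is even. Number its edges, and take the least $\ell$ with $2^\ell\ge3N/2$. Represent a vertex by $x_{\ell,t}$, where $t$ is its set of incident edges. Give each such point mass $\eta/N$, and give each of the points $2$ and $3$ mass $(1-\eta)/2$. Here $\eta$ is a small rational constant depending only on $h$. All error terms below are uniform in the graph.

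We have $m=1+O(\eta)$ at the points $2$ and $3$, and $m=u+O(\eta)$ at the graph points. Setting the kernel to zero on the rows and columns of the graph points changes the integral operators by $O(\sqrt\eta)$ in Hilbert–Schmidt norm. Up to $O(\sqrt\eta)$, the second and third eigenvalues are therefore $4h^2$ and $1$ for the normalized Laplacian, and $4h^2$ and $u$ for the unnormalized one. This proves the spectral claims.

**(3). The optimum.** Let $(\nu,F)$ be $(m\rho,F_N)$ for NCut and $(\rho,F_R)$ for RatioCut. In both cases $d\nu/d\rho=1+O(\eta)$. The points $2$ and $3$ have equal $\nu$-mass. So do all graph points, because the graph is regular. Let $\zeta=\eta(1+O(\eta))$ be the share of $\nu$ carried by the graph points.

First consider a partition that separates $2$ from $3$. Let $S$ be the set of vertices placed with $2$, let $e(S)$ count the edges leaving $S$, and put $y=|S|/N-1/2$. The cut equals
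$$c_0-h^2\eta^2y^2+\delta_\ell\eta^2e(S)/N^2,$$
where $c_0=h^2+O(\eta)$ does not depend on $S$. Dividing by $1/4-\zeta^2y^2$ gives
$$\nu(\mathcal X)F=4c_0+\frac{(4c_0\zeta^2-h^2\eta^2)y^2+\delta_\ell\eta^2e(S)/N^2}{1/4-\zeta^2y^2}.$$
For small $\eta$, we have $4c_0\zeta^2-h^2\eta^2\ge2h^2\eta^2$. If $y\ne0$, then $|y|\ge1/N$ and the fraction is at least $8h^2\eta^2/N^2$. If $y=0$, the fraction equals $4\delta_\ell\eta^2e(S)/N^2$, which is at most $4h^2\eta^2/N^2$.

A partition that keeps $2$ and $3$ together has $F\ge u-O(\eta)\ge8h^2-O(\eta)$. Bisections have $F=4h^2+O(\eta)$. Thus the optimal partitions correspond exactly to the minimum bisections, and every other partition has excess risk at least $\delta_\ell\eta^2/N^2\ge N^{-O(1)}$.

Suppose a polynomial-time learner has a polynomial rate on these distributions. Draw $n=N^{O(1)}$ samples, run the learner, and evaluate its rule on the $N+2$ atoms. This finds a minimum bisection in randomized polynomial time with bounded error. ∎

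## E Proof of Theorem 5

Fix a $\kappa$-regular optimal partition. Follow the branch with $p_k\le a_k<2p_k$ for all $k$. We show that some continuation maintains
$$\sqrt{a_k}\,\|b_k-\mu_k\|\le r\quad\text{for all }k,\qquad 0<r\le\frac{\sqrt\gamma}{3\kappa}. \tag{7}$$

**(1). The net.** The operator $\sum w_i\otimes w_i/\|w_i\|$ has trace $M$. For a unit vector $u$ orthogonal to its top $H$ eigenvectors, Cauchy–Schwarz gives
$$\sum_i|\langle u,w_i\rangle|\le\sqrt{M\cdot M/H}\le\epsilon M/2.$$
Every subset sum of the $w_i$ is thus within $\epsilon M/2$ of the span of those eigenvectors. Rounding its coordinates costs at most another $\epsilon M/2$. So every subset sum is within $\epsilon M$ of the net. The net has at most $(4\sqrt H/\epsilon+1)^H$ elements, regardless of the number of vectors.

**(2). Initialization.** Draw $i\in A_k$ with probability $\pi_i/p_k$, and put $Y=z_i-\mu_k$. Then $\mathbb EY=0$. By (R1), $\Pr(\|Y\|>t)\le\sigma^2/t^2$ with $\sigma^2=\kappa\gamma/p_k$. Write $Y=Y'+Y''$, where $Y'=Y\mathbf 1\{\|Y\|\le\sigma\sqrt J\}$. Integrating the tail gives
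$$\mathbb E\|Y'\|^2\le\sigma^2(1+\log J),\qquad\mathbb E\|Y''\|\le2\sigma/\sqrt J .$$
Centering the two parts separately, the mean of $J$ independent copies of $Y$ has expected norm at most $\sigma(4+\sqrt{1+\log J})/\sqrt J$. By the choice of $J$, some average $b_k$ of $J$ points satisfies
$$\sqrt{a_k}\,\|b_k-\mu_k\|\le\sqrt\gamma/(12\kappa).$$

The number $a_ka_l/(a_k+a_l)$ lies in $[q_{kl},2q_{kl}]$ and is at most $\min(a_k,a_l)$. For these centers, the minimum in Phase 1 therefore lies in $[\sqrt\gamma/2,\,2\sqrt\gamma]$. Hence $\sqrt\gamma/(12\kappa)\le r\le\sqrt\gamma/(3\kappa)$, and (7) holds.

**(3). The uncertain points.** Assume (7), and put $t_{kl}=3r/\sqrt{q_{kl}}$. Since $1/q_{kl}=1/p_k+1/p_l$ and $\gamma\le q_{kl}d_{kl}^2$,
$$2(e_k+e_l)\le t_{kl}\le d_{kl}/\kappa .$$
Each point is nearest to its own centroid, and $\|b_k-\mu_k\|\le e_k$. So its true label is possible, which gives $I_k\subseteq A_k\subseteq I_k\cup U_k$.

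If $i\in A_k$ and $l\ne k$ is possible for $i$, then $\|z_i-\mu_l\|\le\|z_i-\mu_k\|+2(e_k+e_l)$. Therefore
$$U_k\subseteq\bigcup_{l\ne k}\big(B_{kl}(t_{kl})\cup B_{lk}(t_{kl})\big). \tag{8}$$
For a point in either layer, $\|z_i-b_k\|$ exceeds the distance to its own centroid by at most $3t_{kl}/2$. By (3), it is at most $4/3$ times that distance. Condition (R2) now gives
$$M_k:=\sum_{i\in U_k}\pi_i\|z_i-b_k\|\le\sum_{l\ne k}\frac83\kappa q_{kl}t_{kl}\le8(K-1)\kappa\sqrt{a_k}\,r .$$

**(4). Contraction.** By (1), some $y_k$ in the net is within $\epsilon M_k\le\sqrt{a_k}\,r/4$ of $\sum_{i\in U_k\cap A_k}\pi_i(z_i-b_k)$. Also $\sum_{i\in A_k}\pi_i(z_i-b_k)=p_k(\mu_k-b_k)$. For this choice of $y_k$, the updated center $b_k'$ satisfies
$$\sqrt{a_k}\,\|b_k'-\mu_k\|\le\Big(1-\frac{p_k}{a_k}\Big)r+\frac r4\le\frac{3r}4 .$$
So (7) is maintained.

**(5). Termination.** If a layer $B_{kl}(t_{kl})$ is nonempty, then (3) and (R2) give $\pi_{\min}d_{kl}/4\le3\kappa\sqrt{q_{kl}}\,r$. It follows that
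$$\pi_{\min}\le12\kappa q_{kl}\,r/\sqrt\gamma\le3\kappa r/\sqrt\gamma .$$
After $T$ rounds, the right side is at most $(3/4)^T<\pi_{\min}$. All layers in (8) are then empty, so $I_k=A_k$ for every $k$ and the partition is listed.

**(6). Running time.** Phase 1 has at most $(1+\log_2(1/\pi_{\min}))^Kn^{KJ}$ branches, where $n\le1/\pi_{\min}$ and $J=O(\kappa^3\log\kappa)$. Each of the $T=O(\log(1/\pi_{\min}))$ rounds multiplies the number of branches by at most $\exp(O(K^3\kappa^2\log(K\kappa)))$. All vectors lie in the span of the $n$ points, so each node takes polynomial work. This gives the stated bound. ∎

## F Proof of Theorem 6

Under ETH, $k$-Clique has no algorithm running in time $f(k)N^{o(k)}$ [Chen et al., 2006]. Take a graph on $\{1,\dots,N-1\}$, with $k\le N$.

**(1). A quadratic problem.** For signs $\sigma_{a,j}$, with $1\le a\le k$ and $1\le j\le N$, define a symmetric matrix $B$ with zero diagonal by
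$$\sigma^\top B\sigma=\sum_{a<a'}\ \sum_{(j,j')\text{ adjacent}}(\sigma_{a,j}-\sigma_{a,j+1})(\sigma_{a',j'}-\sigma_{a',j'+1}).$$
Let $\beta$ be one plus the sum of the absolute entries of $B$. Let $P$ be block diagonal with $k$ all-ones blocks of size $N$. Put
$$G=kP-\mathbf 1\mathbf 1^\top+I+B/\beta,\qquad h_{a,j}=\tfrac k2(N+1-2j),$$
$$\Psi(\sigma)=\tfrac12\sigma^\top(G+\mathbf 1\mathbf 1^\top)\sigma+2h^\top\sigma .$$
Both $kP-\mathbf 1\mathbf 1^\top$ and $I+B/\beta$ are positive semidefinite. Hence so is $G$, and its diagonal entries equal $k$.

Suppose the plus signs in block $a$ form a set $S_a$ of size $t_a$. Apart from a constant and the term $\sigma^\top B\sigma/(2\beta)\in(-\frac12,\frac12)$, the value $\Psi$ equals
$$2k\sum_a\Big(t_a(t_a+1)-2\sum_{j\in S_a}j\Big).$$
This is $0$ if $S_a=\{1,\dots,t_a\}$ for every $a$, and at most $-4k$ otherwise. In the first case, $\sigma^\top B\sigma$ is four times the number of adjacent pairs among $t_1,\dots,t_k$. So a maximizer of $\Psi$ reveals a $k$-clique if there is one, and every non-maximizer loses at least $2/\beta$.

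**(2). A $2$-means instance.** Take vectors $w_i$ with Gram matrix $G$, and a unit vector $e$ orthogonal to them. The instance consists of $L$ copies of $e$, $L$ copies of $-e$, and the $kN$ points $w_i+(h_i/L)e$. Here $L$ is a sufficiently large fixed polynomial in $N$.

Minimizing the cost means maximizing $\sum_A\|\sum_{i\in A}z_i\|^2/|A|$ over the two cells $A$. By (4) and $\gamma>0$, identical points stay together in an optimum. If $e$ and $-e$ share a cell, the objective is at most a polynomial in $N$ that does not depend on $L$. Otherwise, let $\sigma_i=1$ for the points placed with $e$. Expanding the two denominators shows that the objective is
$$2L-kN+\frac{c_1+\Psi(\sigma)}L+O\Big(\frac{N^{O(1)}}{L^2}\Big),$$
where $c_1\geq 0$ does not depend on $\sigma$. For our choice of $L$, every optimum therefore maximizes $\Psi$.

**(3). An NCut instance.** Let $\bar z$ be the mean of the $n=2L+kN$ points, and set
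$$W_{ij}=1+\frac{\langle z_i-\bar z,\ z_j-\bar z\rangle}{8(k+1)} .$$
This matrix is rational and positive semidefinite. Its entries lie in $[1/2,3/2]$, since $\|z_i\|^2\le k+1$. All its row sums equal $n$, so its NCut is an increasing affine function of the $2$-means cost. The variance in direction $e$ is at least $1/2$, which gives $\hat\theta\ge1/(16(k+1))$. The input length is $N^{O(1)}$. An algorithm as in the theorem would thus solve $k$-Clique in time $f(k)N^{o(k)}$. ∎
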